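\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{A Single-chain Derivation of the Age of Information Distributions
for Two Poisson Sources with Exponential Service and Probabilistic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two Poisson sources that share a non-preemptive, work-conserving
server with exponential service times. Each source has one buffer that keeps
its newest packet, and a biased coin picks the next source when both buffers
are full. Akar and Karasan found the exact steady-state distributions of the
Age of Information (AoI) and the Peak AoI (PAoI) in this system. They link the
nine-state occupancy chain to a second, sixteen-state chain, and then convert
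cycle statistics into time averages. We give a shorter derivation, valid for
all positive rates and all scheduling probabilities, that needs neither the
second chain nor the conversion. The AoI of a source is distributed as the time
needed to deliver its next packet if the source is switched off after sending
that packet. The PAoI is the same time, measured from an arrival and
conditioned on the next packet finding its buffer empty. Both densities
therefore come from one convolution. The matrix-exponential forms, all moments,
and the original formulas follow.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A monitor that acts on status updates needs those updates to be recent. The Age
of Information (AoI) of a source is the age of the newest packet that the
monitor holds from that source. The Peak AoI (PAoI) is the value this age has
reached when a newer packet is received. Their distributions determine the
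averages that a scheduler tries to minimize, as well as the probability that a
freshness requirement is violated.

This paper concerns the two-source system of Akar and Karasan \cite{AK}, which
has Poisson arrivals, exponential non-preemptive service, Single-Buffer
Per-Source Queueing (SBPSQ), and a probabilistic scheduler that does not read
time stamps. The main result of \cite{AK} gives the exact steady-state densities
and moments of the AoI and PAoI of each source. Its derivation has three parts:
(i) a nine-state Continuous-Time Markov Chain (CTMC) for the occupancy of the
system, (ii) an absorbing CTMC with 16 states and 33 individually listed
transition rates, which follows a packet and its successor, and (iii) an
argument that turns the time spent in certain states of the second chain into
the time-stationary law of the AoI. We show that the first chain suffices.

The contributions are the following.
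\begin{itemize}
\item For the model of \cite{AK}, with no further restriction on its
parameters, we derive both distributions without parts (ii) and (iii). Two
observations replace them. The AoI at time $x$ is below $x$ exactly when a
packet generated after time $0$ has been received by time $x$. Moreover, the
time of the first such reception does not change if the source falls silent
after its first packet.
\item We recover the formulas of \cite{AK} in their original form and identify
their two normalizing constants. This comparison is not used in the derivation.
\end{itemize}
The gain is in the proof, and we do not claim a representation of smaller
order. The heavy-traffic analysis and the heuristic schedulers of \cite{AK} are
not revisited.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} contains
the model and the whole derivation, and Section~\ref{sec:compare} connects it
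with the formulas of \cite{AK}. Two examples are worked out in
Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}
\subsection{Single-source Queueing Models}
The queueing analysis of AoI goes back to \cite{KYG}. The reference \cite{CCE}
treats small buffers, including the M/M/1/2$^*$ queue in which a new packet
replaces the waiting one. The authors of \cite{IMTT} express the AoI
distribution of a general system through the distributions of the system time
and the PAoI. We do not use their formula, although its instance for the present
model appears as a by-product in Section~\ref{sec:compare}.

Our first observation is not new. The authors of \cite[Lemma~2]{CAG}
characterize an age violation through the departure time of the first packet
generated after a given instant, for systems with periodic arrivals. A related
forward-interval description of the stationary age is used for G/G/1/C queues
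in \cite{GG1C}.

\subsection{Multi-source Queueing Models}
Stochastic hybrid systems give the average AoI of several multi-source queues in
\cite{YK}, and the moment generating function for two-source systems with packet
management in \cite{MLC}. The closest work to ours is \cite{AK}, which contains
the only earlier derivation we know for the present model. The reference
\cite{GA} studies SBPSQ under other schedulers by means of Markov fluid queues.
The absorbing-chain method is applied to other servers in \cite{AG} and
\cite{AU}, and the latter justifies the passage from cycles to time averages by
Palm inversion. Each of \cite{AK,GA,AG,AU} builds a dedicated state space that
follows a packet until its successor is received.

Our second observation rests on the familiar fact that replacing a waiting
packet does not change the occupancy. This fact is used for priority queues in
\cite{XG}, and for vacation and polling systems in \cite{XHG}, where waiting
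times are computed from a system without replacement. What we add is the
combination of the two observations, which yields both distributions from the
occupancy chain alone.

\section{Probabilistic Scheduling}
\label{sec:main}
\subsection{Definitions of AoI and PAoI}
We work with source 1 and omit the source index from the ages. The results for
source 2 are obtained by exchanging the labels. A packet is \emph{successful} if
it reaches the monitor. Let $A_n$ and $T_n$ be the generation and reception
times of the $n$th successful source-1 packet. In the system below, these
packets are received in the order of their generation. The AoI process and the
peak associated with packet $n$ are
\begin{equation}
\Delta(t)=t-A_n \quad (T_n\le t<T_{n+1}), \qquad \Phi_n=T_{n+1}-A_n .
\label{eq:def}
\end{equation}
The system is taken to be stationary. As in \cite{AK}, the steady-state AoI
$\Delta$ is the AoI at a fixed instant. The steady-state PAoI $\Phi$ is the peak
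associated with a typical source-1 arrival, given that this arrival is
successful.

\subsection{System Model}
Source $i$, $i=1,2$, is a Poisson process of rate $\lambda_i>0$, and its service
times are exponential with rate $\mu_i>0$. A packet that finds the server idle
enters service. Otherwise it is stored in the one-packet buffer $Q_i$, and any
packet already there is discarded. Service is never interrupted. At a service
completion, the server takes a waiting packet if there is one. If both buffers
are full, it takes the packet in $Q_i$ with probability $p_i\in[0,1]$, where
$p_1+p_2=1$. The arrival processes, service times, and coin tosses are
independent. The retransmission model of \cite{AK}, in which attempts have rate
$\nu_i$ and success probability $s_i$, is the case $\mu_i=\nu_i s_i$.

\subsection{Queueing Model}
\label{sec:derivation}
\paragraph{The occupancy chain.}
The state $X(t)$ is $0$ when the server is idle. Otherwise it is
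$(\sigma,q_1,q_2)$, where $\sigma$ is the source in service and $q_i\in\{0,1\}$
is the content of $Q_i$. Paths are right-continuous. A source-$i$ arrival takes
$0$ to $(i,0,0)$ and sets $q_i=1$ in any other state. Service completions occur
at rate $\mu_\sigma$ and act as follows:
\[
(\sigma,0,0)\to 0,\quad (\sigma,1,0)\to(1,0,0),\quad (\sigma,0,1)\to(2,0,0),\quad
(\sigma,1,1)\to
\begin{cases}(1,0,1)&\text{w.p. }p_1,\\ (2,1,0)&\text{w.p. }p_2.\end{cases}
\]
Let $\bm G$ be the generator of this nine-state chain when source 1 is switched
off. Let $J_{jk}=1$ if a source-1 arrival takes state $j$ to state $k$, and
$J_{jk}=0$ otherwise. The generator of $X(t)$ is then
$\bm P=\bm G+\lambda_1(\bm J-\bm I)$. Every state communicates with $0$, so there
is a unique probability vector $\bm\pi$ with $\bm\pi\bm P=\bm 0$, that is,
\begin{equation}
\bm\pi(\lambda_1\bm I-\bm G)=\lambda_1\bm\pi\bm J. \label{eq:pi}
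\end{equation}
Poisson arrivals see time averages \cite{Wolff}. Hence a typical source-1 arrival
finds the state distributed as $\bm\pi$ and leaves it distributed as
$\bm\pi\bm J$.

We use three column vectors. The vector $\bm 1$ consists of ones. The vector
$\bm v$ is the indicator of the states in which $Q_1$ is empty, including state
$0$. The vector $\bm d$ equals $\mu_1$ at $(1,0,0)$ and $(1,0,1)$ and is zero
elsewhere.

\paragraph{The time to a new reception.}
Let $t$ be a fixed instant or a source-1 arrival instant. Let $t+U$ be the first
source-1 arrival strictly after $t$, and let $N$ be the state that this arrival
finds. Let $t+R$ be the first time at which the monitor receives a source-1
packet generated strictly after $t$. We compute the joint law of $R$ and $N$
given $X(t)=j$.

The time $U$ is exponential with rate $\lambda_1$, and until it expires the
state moves according to $\bm G$. Therefore
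\begin{equation}
\Pr\{U\in du,\ N=k\mid X(t)=j\}
=\lambda_1\e^{-\lambda_1u}\,(\e^{\bm Gu})_{jk}\,du. \label{eq:U}
\end{equation}

Now delete all source-1 arrivals after $t+U$, while keeping the source-2
arrivals, the durations of the successive services, and the coin tosses.
\emph{This does not change $R$.} Indeed, the packet arriving at $t+U$ enters
either the server or $Q_1$. While it or a replacement waits in $Q_1$, a further
source-1 arrival changes only a time stamp, which the scheduler does not read.
Once it or a replacement is in service, no arrival affects the completion time.
This completion is at $t+R$ in both systems, because every source-1 packet
received before it was generated no later than $t$.

In the modified system, $t+R$ is the moment at which the last source-1 packet
leaves. Thus, given $U$ and $N=k$, the time $R-U$ is the time that the chain with
generator $\bm G$, started from row $k$ of $\bm J$, takes to enter the set
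\[
\mathcal C=\{0,\ (2,0,0),\ (2,0,1)\}
\]
of states without a source-1 packet. This chain starts outside $\mathcal C$,
enters $\mathcal C$ with probability one, and never leaves it. The rates of entry
are given by $\bm d$. Hence $R-U$ has conditional density
$(\bm J\e^{\bm Gy}\bm d)_k$, $y\ge0$. Convolving with \eqref{eq:U} gives
\begin{equation}
\Pr\{R\in dx,\ N=k\mid X(t)=j\}=K_{jk}(x)\,dx, \label{eq:joint}
\end{equation}
where
\begin{equation}
\bm K(x)=\int_0^x\lambda_1\e^{(\bm G-\lambda_1\bm I)u}\,
\diag\!\big(\bm J\e^{\bm G(x-u)}\bm d\big)\,du. \label{eq:K}
\end{equation}

\paragraph{The PAoI.}
Let $t$ be a typical source-1 arrival instant, so that $X(t)$ has law
$\bm\pi\bm J$. The packet arriving at $t$ is successful exactly when the next
source-1 arrival finds $Q_1$ empty, that is, when $v_N=1$. By \eqref{eq:U} and
\eqref{eq:pi}, this event has probability
$\lambda_1\bm\pi\bm J(\lambda_1\bm I-\bm G)^{-1}\bm v=\bm\pi\bm v>0$. On this
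event the peak associated with the packet is $R$, by \eqref{eq:def}. So
\eqref{eq:joint} shows that $\Phi$ has density
$\bm\pi\bm J\bm K(x)\bm v/(\bm\pi\bm v)$.

\paragraph{The AoI.}
Let $t=0$, so that $X(t)$ has law $\bm\pi$. For $x>0$, we have $\Delta(x)<x$
exactly when a source-1 packet generated after time $0$ has been received by time
$x$, that is, when $R\le x$. By stationarity, $\Pr\{\Delta<x\}=\Pr\{R\le x\}$. So
\eqref{eq:joint} shows that $\Delta$ has density $\bm\pi\bm K(x)\bm 1$.

This completes the proof of the following result.

\begin{theorem}
\label{thm:main}
Consider the stationary two-source SBPSQ system with Poisson arrivals,
exponential non-preemptive service, and probabilistic scheduling. For all
$\lambda_1,\lambda_2,\mu_1,\mu_2>0$ and $p_1\in[0,1]$, the PAoI and AoI of source
1 have the densities
\begin{equation}
f_\Phi(x)=\frac{\bm\pi\bm J\bm K(x)\bm v}{\bm\pi\bm v},\qquad
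f_\Delta(x)=\bm\pi\bm K(x)\bm 1,\qquad x\ge0, \label{eq:main}
\end{equation}
with $\bm K(x)$ as in \eqref{eq:K}. The same holds for source 2 with the labels
exchanged.
\end{theorem}

\paragraph{Matrix-exponential form and moments.}
Both densities have the form $f(x)=\bm a\bm K(x)\bm w$, where
$(\bm a,\bm w)=(\bm\pi\bm J/(\bm\pi\bm v),\bm v)$ for the PAoI and
$(\bm a,\bm w)=(\bm\pi,\bm 1)$ for the AoI. Let $\bm G_*$ and $\bm d_*$ be the
restrictions of $\bm G$ and $\bm d$ to the six states outside $\mathcal C$, and
let $\bm J_*$ consist of the corresponding columns of $\bm J$. Since $\mathcal C$
is closed under $\bm G$ and $\bm d$ vanishes on it,
$\bm J\e^{\bm Gy}\bm d=\bm J_*\e^{\bm G_*y}\bm d_*$. A convolution of two matrix
exponentials is the upper right block of a block-triangular exponential, so
\begin{equation}
f(x)=\begin{pmatrix}\bm a&\bm 0\end{pmatrix}\e^{\bm Mx}
\begin{pmatrix}\bm 0\\ \bm d_*\end{pmatrix},\qquad
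\bm M=\begin{pmatrix}\bm G-\lambda_1\bm I&\lambda_1\diag(\bm w)\bm J_*\\
\bm 0&\bm G_*\end{pmatrix}. \label{eq:ME}
\end{equation}
Both diagonal blocks are sub-generators of transient chains, so all eigenvalues
of $\bm M$ have negative real part. The $k$th moment is therefore
\begin{equation}
\int_0^\infty x^kf(x)\,dx
=k!\begin{pmatrix}\bm a&\bm 0\end{pmatrix}(-\bm M)^{-k-1}
\begin{pmatrix}\bm 0\\ \bm d_*\end{pmatrix}. \label{eq:moments}
\end{equation}

\section{Relation to the Absorbing-chain Model}
\label{sec:compare}
Theorem~\ref{thm:main} already determines both distributions. In this section we
show that it also gives the expressions in \cite{AK}.

The absorbing chain of \cite{AK} starts at a typical source-1 arrival. It is
absorbed unsuccessfully if that packet is replaced. Otherwise it is absorbed
successfully when the next successful source-1 packet is received. Let
$\bm\alpha$ be its initial vector, $\bm A$ its sub-generator, and $\bm s$ its
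vector of successful absorption rates. Let $\bm h$ be the indicator of the
transient states in which the first packet has already been received. The result
of \cite{AK} is
\begin{equation}
f_\Phi(x)=\beta\,\bm\alpha\e^{\bm Ax}\bm s,\qquad
f_\Delta(x)=\kappa\,\bm\alpha\e^{\bm Ax}\bm h, \label{eq:AK}
\end{equation}
where $\beta$ and $\kappa$ are normalizing constants.\footnote{We read \cite{AK}
with two misprints corrected. The arrival rates in rows 2 and 3 of its matrix (2)
belong one column to the left, and its moment formulas (11) need a factor $k!$.}

By construction, $\bm\alpha\e^{\bm Ax}\bm s$ is the density of the peak on the
event of success, which we found to be $\bm\pi\bm J\bm K(x)\bm v$. This gives the
first formula, with $\beta=1/(\bm\pi\bm v)$.

For the second formula, put
\[
\bm H(x)=\int_0^x\bm J\e^{\bm Gy}\bm d\,dy,\qquad
\bm F(x)=\int_0^x\bm K(y)\bm 1\,dy
=\int_0^x\lambda_1\e^{(\bm G-\lambda_1\bm I)(x-y)}\bm H(y)\,dy .
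\]
Then $\bm F'=\lambda_1\bm H-(\lambda_1\bm I-\bm G)\bm F$. Multiplying by $\bm\pi$
and using \eqref{eq:pi} and \eqref{eq:main}, we obtain
\begin{equation}
f_\Delta(x)=\lambda_1\big(\bm\pi\bm H(x)-\bm\pi\bm J\bm F(x)\big).
\label{eq:diff}
\end{equation}
For a typical source-1 arrival, $\bm\pi\bm H(x)$ is the probability that this
packet or a later source-1 packet is received within time $x$. The term
$\bm\pi\bm J\bm F(x)$ is the probability that a later one is. Their difference is
the probability that the packet has been received and no later one has, which is
$\bm\alpha\e^{\bm Ax}\bm h$. This gives the second formula in \eqref{eq:AK}, with
$\kappa=\lambda_1$. Equation \eqref{eq:diff} is also the general formula of
\cite{IMTT} specialized to this system.

\section{Numerical Examples}
\label{sec:examples}
Let $\bm L=\lambda_1(\lambda_1\bm I-\bm G)^{-1}$, whose row $j$ is the law of $N$
given $X(t)=j$. Let $\bm r=\bm J_*(-\bm G_*)^{-1}\bm 1$, whose entry $k$ is the
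mean of $R-U$ given $N=k$. Writing $R=U+(R-U)$ and using \eqref{eq:U}, we have
\begin{equation}
E[\Delta]=\frac1{\lambda_1}+\bm\pi\bm L\bm r,\qquad
E[\Phi]=\frac{\bm\pi\bm J\bm L\big(\lambda_1^{-1}\bm L\bm v+\diag(\bm v)\bm r\big)}
{\bm\pi\bm v}. \label{eq:means}
\end{equation}

\subsection{Single Source}
Without source 2, the same derivation applies to the three states $0$, $(1,0,0)$,
and $(1,1,0)$. With $\rho=\lambda_1/\mu_1$, we have
$\bm\pi=(1,\rho,\rho^2)/(1+\rho+\rho^2)$ and $\bm r=(1,2,2)^T/\mu_1$. From these
three states, the next arrival finds the server busy with probabilities $0$,
$\rho/(1+\rho)$, and $1-(1+\rho)^{-2}$. Hence
\[
E[\Delta]=\frac1{\lambda_1}+\frac1{\mu_1}
+\frac{\rho^2(1+3\rho+\rho^2)}{\mu_1(1+\rho)^2(1+\rho+\rho^2)},
\]
which is the known average AoI of the M/M/1/2$^*$ queue \cite{CCE}.

\subsection{Symmetric Network}
Let $\lambda_i=\mu_i=1$ and $p_i=1/2$. Order the states as $0$, $100$, $110$,
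$101$, $111$, $200$, $210$, $201$, $211$. Then
$\bm\pi=(2,2,1,3,4,2,3,1,4)/22$, and a packet is successful with probability
$\bm\pi\bm v=5/11$. The entries of $\bm r$ are $1$ at the idle state, $7/3$ at the
busy states with $q_2=0$, and $8/3$ at those with $q_2=1$. Equation
\eqref{eq:means} gives
\[
E[\Delta]=\frac{9527}{2904}\approx3.281,\qquad
E[\Phi]=\frac{202}{55}\approx3.673 .
\]

\section{Conclusions}
\label{sec:concl}
For the two-source SBPSQ system with Poisson arrivals, exponential non-preemptive
service, and probabilistic scheduling, the exact steady-state AoI and PAoI
distributions follow from the occupancy chain alone. One waits for the next packet
of the source, switches the source off, and waits until that packet is delivered.
Starting at a fixed instant gives the AoI. Starting at an arrival, and requiring
the next packet to find its buffer empty, gives the PAoI. The argument depends on
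a replacement having no effect on scheduling decisions, so it does not cover
schedulers that read time stamps.

\end{document}
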